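# Limits and complexity of generalized packet dropout compensation over Markovian wireless channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under generalized packet dropout compensation, an actuator that misses a packet reapplies its previous input scaled by a factor in $[0,1]$. This paper studies the choice of these factors for linear plants under state feedback over an ergodic finite-state Markov channel, with acknowledgments and one-step delayed channel state observation. A factor $\phi<1$ common to all actuators has no effect on mean-square stabilizability. The same holds for $\phi=1$ unless the plant and channel eigenvalues resonate. Relative to zero-input compensation, a common factor $\phi<1$ changes the optimal quadratic cost by a ratio of at most $((1+\phi)/(1-\phi))^2$, and this bound is sharp. Distinct factors can enlarge the stabilizability region. Over two-state Gilbert channels with positive transition probabilities, their design obeys a dichotomy. If the channel is memoryless, almost every choice is optimal for stabilizability, although the minimal cost is NP-hard to approximate. If the channel has any memory, deciding whether a stabilizing choice exists is strongly NP-hard. In both hardness results the channel is fixed and the number of inputs grows.

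## 1 Introduction

An actuator in a wireless control loop must act even when its packet is lost. The simplest rules apply zero or hold the last input, and Schenato [2] showed that neither always gives the lower cost. Generalized dropout compensation [3,4] interpolates between them by multiplying the last input by a matrix $\Phi$.

Zacchia Lun, Smarra, and D'Innocenzo [1] studied linear quadratic regulation over finite-state Markov channels (FSMCs) for a given diagonal $\Phi$. They left the derivation of the optimal $\Phi$ open. This paper addresses that problem.

### 1.1 Study motivation and technical challenges

A designer needs to know whether compensation can stabilize a loop that zero-input control cannot, how much cost it can save, and how to find the best factors. The coupled Riccati equations for a fixed $\Phi$ answer none of these questions directly.

Our starting point is that a delivered packet adds an increment to the input the actuator would otherwise apply. Written in increments, the compensator only modifies the input matrix of a zero-input system. This allows factors to be compared without solving Riccati equations.

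The main challenge is the hardness proof. The controller is centralized, measures the whole state, and has unconstrained gains, so a reduction must defeat every causal strategy. We achieve this through an effect of channel memory: whether two unstable modes can share an input depends on their signs as well as their moduli.

### 1.2 Related works

Ishii [5] showed, for independent losses in a single-input setting, that a class of actuator-side decoders does not improve the critical loss probability. This is the closest antecedent of Theorem 1. Riccati-based designs over Markovian channels appear in [6] for hold-input and in [7] for zero-input compensation. Yu and Fu [4] optimized the compensator under Bernoulli losses.

Critical Bernoulli loss probabilities for rank-one and invertible input matrices are classical [8,9]. Lemma 2 extends them as an auxiliary tool, and we claim no priority for it. Sampling the state at delivery instants follows [10,1].

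Hardness is known for constrained and static output-feedback design [11,12], and for jump systems with uncertain transition probabilities [13]. Here the state is measured and the channel is known. Encoding maximum cut as a bilinear form over a box is due to Poljak and Rohn [14].

### 1.3 Contribution statement

1. Over every ergodic FSMC, all common factors in $[0,1)$ stabilize the same plants. Hold-input compensation does too, under a nonresonance condition that cannot be omitted (Theorem 1).
2. We find the exact worst-case cost ratio between any two common factors in $[0,1)$. It yields a search with a global optimality guarantee on any interval $[0,\bar\phi]$, $\bar\phi<1$ (Theorem 2 and Corollary 1).
3. Over memoryless channels, almost every diagonal $\Phi$ tolerates the largest possible loss probability. We give this probability explicitly when the unstable eigenvalues have geometric multiplicity one (Theorem 3).
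4. Our main result is that the existence of a stabilizing diagonal $\Phi$ is strongly NP-hard to decide over **every** fixed Gilbert channel with memory and positive transition probabilities (Theorem 4). Over memoryless channels, the optimal cost is still NP-hard to approximate (Theorem 5).

## 2 Model and problem formulation

We use the model of [1]:

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=\delta_ku_k^c+(1-\delta_k)\Phi u_{k-1}.\tag{1}$$

The command $u_k^c\in\mathbb R^m$ travels in one packet, and $\delta_k=1$ indicates delivery. We identify $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_m)$ with a point of $[0,1]^m$.

The channel state $\theta_k\in\{1,\dots,N\}$ has transition matrix $P_c=[p_{ij}]$. Given the past and $\theta_k=j$, packet $k$ is delivered with probability $\hat\delta_j$.

**Assumption 1.** The chain is irreducible and aperiodic, with stationary distribution $\pi$, and some $\hat\delta_j$ is positive.

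**Assumption 2.** The noise is i.i.d. with zero mean and covariance $\Sigma_w\succeq0$. It is independent of the channel and the initial condition.

A *causal strategy* chooses $u_k^c$ from the initial condition $(x_0,u_{-1},\theta_{-1})$, the states up to time $k$, and the pairs $(\delta_t,\theta_t)$ with $t<k$. A particular case is

$$u_k^c=K_{\theta_{k-1}}x_k.\tag{2}$$

**Definition 1.** The gains (2) *stabilize* (1) if, without noise, $\mathbb E(|x_k|^2+|u_k|^2)\to0$ from every initial condition. The matrix $\Phi$ is *stabilizing* if such gains exist.

For $Q,R\succeq0$, let $\ell(x,u)=x^\top Qx+u^\top Ru$ and

$$J(\Phi)=\inf_{\text{stabilizing gains}}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\ell(x_k,u_k),$$

with $\inf\emptyset=\infty$. We do not truncate the length of packet error bursts.

*Problem statement:* Decide whether a stabilizing $\Phi$ exists, and minimize $J(\Phi)$.

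A channel is *memoryless* if packets are lost independently with probability $p\in(0,1)$. A *Gilbert channel* has the delivery outcome as its state, with

$$\alpha=\mathbb P(\delta_k=0\mid\delta_{k-1}=0),\qquad \beta=\mathbb P(\delta_k=0\mid\delta_{k-1}=1).$$

It has memory when $\alpha\ne\beta$.

For a random sequence $z$, write $\|z\|^2=\sum_{k\ge0}\mathbb E|z_k|^2$, and call $z$ square summable if this is finite. For a Markov jump linear system, mean-square stability is equivalent to exponential mean-square stability and to square summability. It holds exactly when the second-moment matrix has spectral radius below one, and it implies stability of the first-moment recursion [16, Ch. 3].

Stability therefore persists under small perturbations, so the set of stabilizing $\Phi$ is open in $[0,1]^m$. Also, a block triangular closed loop with stable diagonal blocks is stable, because rescaling makes its off-diagonal blocks arbitrarily small.

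## 3 Reduced system model

### 3.1 Causal strategies and state-feedback gains

The following standard dynamic programming argument lets us work with arbitrary causal strategies.

**Lemma 1.**

(a) $\Phi$ is stabilizing if and only if, from every initial condition of the noiseless system, some causal strategy makes $(x,u)$ square summable.

(b) In that case, $J(\Phi)$ is the infimum of $\sum_k\mathbb E\,\ell(x_k,u_k)$ over such strategies. Here $u_{-1}=0$, $\theta_{-1}\sim\pi$, and $x_0$ is independent of the channel with $\mathbb E x_0x_0^\top=\Sigma_w$.

**Proof.** Suppose first that $Q,R\succ0$. Set $V_0=0$ and

$$\begin{aligned}V_{t+1}(x,r,i)={}&\min_c\sum_jp_{ij}\hat\delta_j\big[\ell(x,c)+V_t(Ax+Bc,c,j)\big]\\&+\sum_jp_{ij}(1-\hat\delta_j)\big[\ell(x,\Phi r)+V_t(Ax+B\Phi r,\Phi r,j)\big].\end{aligned}\tag{3}$$

Then $V_t$ is the least $t$-step cost from $(x,r,i)$. It is quadratic in $(x,r)$ and nondecreasing in $t$. If square-summable strategies exist, it converges to a quadratic form $V$.

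The minimized expression is either identically zero or uniformly strictly convex in $c$, so $V$ is a fixed point of (3). That expression does not contain $r$, so it has a minimizer $c=K_ix$. By telescoping, these gains cost at most $V$. They are therefore stabilizing and optimal among causal strategies. This proves (a), whose converse is immediate.

Under stabilizing gains, responses to different noise samples are uncorrelated and decay exponentially. Since the law of $\theta_k$ tends to $\pi$, the average cost equals the total cost in (b). This proves (b) for definite weights. For semidefinite weights, apply the argument to $Q+\epsilon I$ and $R+\epsilon I$. This changes the cost of any fixed square-summable strategy by $O(\epsilon)$. ∎

### 3.2 System model in input increments

The controller knows $u_{k-1}$. It may therefore choose $e_k=u_k^c-\Phi u_{k-1}$ in place of $u_k^c$, which gives

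$$u_k=\Phi u_{k-1}+\delta_ke_k.\tag{4}$$

Choose coordinates with $A=A_u\oplus A_s$, where $A_u$ carries the eigenvalues of modulus at least one. Let $x^u$ and $B_u=[b_1\ \cdots\ b_m]$ be the corresponding parts of $x$ and $B$. If no $\phi_i$ is an eigenvalue of $A_u$, define

$$C_\Phi=\big[(A_u-\phi_1I)^{-1}b_1\ \cdots\ (A_u-\phi_mI)^{-1}b_m\big],\qquad \xi_k=x_k^u+C_\Phi\Phi u_{k-1}.$$

Since $B_u+C_\Phi\Phi=A_uC_\Phi$, the noiseless system satisfies

$$\xi_{k+1}=A_u(\xi_k+\delta_kC_\Phi e_k).\tag{5}$$

Call (5) stabilizable if, from every initial condition, a causal $e$ makes $\xi$ and $\delta e$ square summable.

**Proposition 1.** If $\Phi$ is stabilizing and $C_\Phi$ is defined, then (5) is stabilizable. For $\Phi\in[0,1)^m$, the converse also holds.

**Proof.** If $(x,u)$ is square summable, so are $\xi$ and $\delta e$. Conversely, for $\Phi\in[0,1)^m$, (4) is a stable filter driven by $\delta e$. Hence $u$ is square summable. So are $x_k^u=\xi_k-C_\Phi\Phi u_{k-1}$ and the stable part of $x$. Apply Lemma 1. ∎

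## 4 A common dropout compensation factor

### 4.1 Stabilizability

**Theorem 1.** Under Assumption 1, suppose that $\phi I$ is stabilizing for one $\phi\in[0,1]$.

(a) Then $\psi I$ is stabilizing for every $\psi\in[0,1)$.

(b) If $\lambda\mu\ne1$ for every eigenvalue $\lambda$ of $A$ and every eigenvalue $\mu\ne1$ of $P_c$, then $I$ is also stabilizing.

**Proof.** By openness, we may assume $\phi<1$. The matrix $A_u-\phi I$ is invertible and commutes with $A_u$. Multiplying the state of (5) by it replaces $C_{\phi I}$ with $B_u$. The resulting system does not depend on $\phi$, so Proposition 1 gives (a). For (b), see Appendix A. ∎

**Remark 1.** The condition in (b) cannot be omitted. Take $A=-2$, $B=1$, and the Gilbert channel with $\alpha=0$ and $\beta=1/2$, whose second eigenvalue is $-1/2$. With $\Phi=0$, the command $2x$ stabilizes the plant. With $\Phi=1$, the state at the next delivery is $-2x+u$ or $4x-u$, with equal probabilities. Its mean is $x$ for every $u$, so stabilization is impossible.

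### 4.2 Optimal cost

Let $\kappa(\phi)=(1+\phi)/(1-\phi)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\Phi=0$ be stabilizing. For all $\phi,\psi\in[0,1)$,

$$J(\psi I)\le\max\left\{\frac{\kappa(\phi)}{\kappa(\psi)},\frac{\kappa(\psi)}{\kappa(\phi)}\right\}^2J(\phi I).\tag{6}$$

For every pair $(\phi,\psi)$ the constant is the best possible, even for second-order single-input plants over memoryless channels.

**Proof.** We use the noiseless setting of Lemma 1(b). Let $q$ denote the unit delay, with all signals zero at negative times, and set

$$F(q)=\frac{1-\psi q}{1-\phi q}=\sum_{t\ge0}F_tq^t.$$

Fix stabilizing gains for $\phi I$, with cost $J_K$. Let $r^t$ be the closed-loop state and input response to the vector $x_0$ injected at time $t$. The controller simulates

$$(\hat x,\hat u)=\sum_tF_tr^t$$

along the actual channel path. The simulated increment $\hat e_k=K_{\theta_{k-1}}\hat x_k-\phi\hat u_{k-1}$ is causal, and

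$$\hat x=q(A\hat x+B\hat u)+Fx_0,\qquad(1-\phi q)\hat u=\delta\hat e.$$

The pair $(x,u)=F^{-1}(\hat x,\hat u)$ then satisfies

$$x=q(Ax+Bu)+x_0,\qquad(1-\psi q)u=\delta\hat e.$$

It is thus the trajectory with factor $\psi$ under the increments $\hat e$. It is square summable because $F$ and $F^{-1}$ are stable.

Let $\|\cdot\|_\ell$ be the seminorm whose square is the total expected cost. Since the channel is stationary, the associated inner product of $r^s$ and $r^t$ depends only on $t-s$. By Herglotz's theorem, these products are the Fourier coefficients of a positive measure $\sigma$ of mass $J_K$ on the unit circle. Hence

$$\|(\hat x,\hat u)\|_\ell^2=\int|F|^2d\sigma\le J_K\max|F|^2.$$

Parseval's identity, applied to each path, gives

$$\|(x,u)\|_\ell^2\le\frac{\max|F|^2}{\min|F|^2}J_K.$$

The function $|F(e^{i\omega})|^2$ is a ratio of affine functions of $\cos\omega$, so its extremes occur at $q=\pm1$. Moreover, $F(-1)/F(1)=\kappa(\psi)/\kappa(\phi)$. Lemma 1(b) and the infimum over the gains give (6). For sharpness, see Appendix B. ∎

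**Corollary 1.** In the setting of Theorem 2, let $0<\bar\phi<1$ and $\epsilon>0$. Divide $[0,\log\kappa(\bar\phi)]$ into

$$\left\lceil\frac{\log\kappa(\bar\phi)}{\log(1+\epsilon)}\right\rceil$$

equal intervals. Evaluate $J(\phi I)$ at the factors for which $\log\kappa(\phi)$ is a midpoint. The best value found is at most $1+\epsilon$ times the minimum over $[0,\bar\phi]$.

**Proof.** Every point is within $\frac12\log(1+\epsilon)$ of a midpoint. Apply (6). ∎

## 5 Distinct factors over memoryless channels

Let $\mathcal N$ be a proper complex $A_u$-invariant subspace, possibly zero. Denote by $D(\mathcal N)$ the determinant of the map induced by $A_u$ on the quotient, and by $r(\mathcal N,\Phi)$ the rank of $C_\Phi$ modulo $\mathcal N$.

**Lemma 2.** Over a memoryless channel, (5) is stabilizable if and only if

$$p^{r(\mathcal N,\Phi)}|D(\mathcal N)|^2<1\quad\text{for every }\mathcal N.\tag{7}$$

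**Proof.** Treating real and imaginary parts separately shows that we may work over $\mathbb C$. For $X\succeq0$, define

$$\xi^*X_C\xi=\min_e(\xi+C_\Phi e)^*X(\xi+C_\Phi e),\qquad\mathcal R(X)=A_u^*\big(pX+(1-p)X_C\big)A_u.$$

If $X\succ0$, then $X^{-1/2}X_CX^{-1/2}$ is an orthogonal projection of corank $\operatorname{rank}C_\Phi$. Thus

$$\det\mathcal R(X)=p^{\operatorname{rank}C_\Phi}|\det A_u|^2\det X.\tag{8}$$

The value iteration $X_0=0$, $X_{t+1}=I+\mathcal R(X_t)$ is nondecreasing, and it is bounded exactly when (5) is stabilizable. In that case its limit satisfies $X\succ\mathcal R(X)$, and (8) gives (7) for $\mathcal N=0$. Every quotient of a stabilizable system is stabilizable, so (7) holds for all $\mathcal N$.

If the iteration is unbounded, let $X\ne0$ be a limit point of $X_t/\operatorname{tr}X_t$. We have $X_t\preceq I+\mathcal R(X_t)$, and $\xi^*\mathcal R(\cdot)\xi$ is an infimum of linear functions. Therefore

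$$X\preceq\mathcal R(X)\preceq A_u^*XA_u.$$

It follows that $\mathcal N=\ker X$ is invariant under $A_u^{-1}$, and hence under $A_u$. On the quotient, $X$ is definite, and (8) shows that (7) fails. ∎

For a set $\mathcal I$ of inputs, let $M_{\mathcal I}$ be the product of the moduli of the uncontrollable eigenvalues of $(A_u,B_u)$ after deleting those inputs. Eigenvalues are counted with multiplicity, and an empty product is one.

**Theorem 3.** Let the channel be memoryless.

(a) There is a nonzero polynomial in $\Phi$, depending only on $(A,B)$, with the following property. Every $\Phi\in[0,1)^m$ outside its zero set is stabilizing for every $p$ at which some diagonal $\Phi$ is stabilizing.

(b) Suppose that $(A,B)$ is stabilizable without losses and that all eigenvalues of $A_u$ have geometric multiplicity one. Let $\rho(A)$ be the spectral radius. Then a stabilizing $\Phi$ exists if and only if

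$$p\,\rho(A)^2<1\quad\text{and}\quad p^{|\mathcal I|}M_{\mathcal I}^2<1\ \text{ for all }\mathcal I\ne\emptyset.\tag{9}$$

**Proof.** (a) Let the factors range over the complex numbers outside the spectrum of $A_u$. Fix a dimension, a value $D$, and an integer $r\le m$. Consider the pairs $(\mathcal N,\Phi)$ in which $\mathcal N$ is invariant of that dimension, $D(\mathcal N)=D$, and $r(\mathcal N,\Phi)\le r$. They form a Zariski closed set. Since the Grassmannian is projective, the projection of this set onto $\Phi$ is closed [18, Lecture 3].

There are finitely many such projections, because $D$ is a product of eigenvalues. For each $p$, the set where (7) fails is a union of some of them. If some $\Phi$ is stabilizing, openness gives one in $[0,1)^m$, so each projection in this union is proper. Take a nonzero polynomial vanishing on all the proper projections.

(b) For necessity, take a stabilizing $\Phi\in[0,1)^m$. One-dimensional quotients in (7) give the first condition. The quotient by the subspace reachable from the inputs outside $\mathcal I$, if nonzero, has $|D|=M_{\mathcal I}$ and $r\le|\mathcal I|$. This gives the second.

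For sufficiency, note that $A_u$ has finitely many invariant subspaces. Hence one $\Phi\in[0,1)^m$ maximizes all the ranks $r(\mathcal N,\Phi)$ at once. The vectors $(A_u-\phi I)^{-1}b_i$, $\phi\in[0,1)$, span the subspace reachable from input $i$.

Rado's theorem [17, Sec. 11.2] gives the largest rank obtainable by choosing one vector from each of $m$ sets. It is $\min_{\mathcal I}(|\mathcal I|+d_{\mathcal I})$, where $d_{\mathcal I}$ is the dimension spanned by the sets outside $\mathcal I$. Apply this in the quotient by $\mathcal N$ and take a minimizing $\mathcal I$. Splitting the determinant along the subspace reachable from the other inputs gives

$$p^{r(\mathcal N,\Phi)}|D(\mathcal N)|^2\le\big(p\rho(A)^2\big)^{d_{\mathcal I}}\,p^{|\mathcal I|}M_{\mathcal I}^2<1.$$

For $\mathcal I=\emptyset$, the last inequality uses $M_\emptyset=1$ and $d_\emptyset\ge1$. ∎

## 6 Complexity of the compensator design

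By Theorem 3(a), random factors almost surely suffice for stabilization over a memoryless channel whenever any factors do. Arbitrarily little memory changes the problem.

**Theorem 4.** Fix any Gilbert channel with $\alpha,\beta\in(0,1)$ and $\alpha\ne\beta$. Given rational matrices $(A,B)$, deciding whether some $\Phi\in[0,1]^m$ is stabilizing is strongly NP-hard. This holds even when $A$ is diagonal with entries in a fixed set of six numbers.

**Theorem 5.** Fix any memoryless channel and any $\epsilon\in(0,1)$. Given rational $(A,B,Q,R,\Sigma_w)$ of bit size $s$, approximating $\inf_\Phi J(\Phi)$ within a factor $2^{s^{1-\epsilon}}$ is NP-hard. This holds even when $Q=I$, $R\succ0$ is diagonal, and every $\Phi\in[0,1)^m$ is stabilizing.

Both proofs start from the NP-complete problem of deciding whether an unweighted graph has a cut with at least $\chi$ edges [15]. We may assume that $\chi$ lies between one and the number of edges.

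### 6.1 A subsystem encoding maximum cut

Fix rationals $\nu,\lambda_1>1$ and $H\ge1$. For a graph with $n-1$ vertices, take inputs $u^l,u^r\in\mathbb R^n$ and $u^a,u^s\in\mathbb R$, and states

$$\begin{aligned}x^l_{k+1}&=\nu x^l_k+u^l_k-\mathbf 1u^s_k,\\x^r_{k+1}&=-\nu x^r_k+u^r_k-Wu^l_k,\\x^1_{k+1}&=\lambda_1x^1_k+u^a_k+\mathbf 1^\top u^r_k.\end{aligned}\tag{10}$$

The matrix $W$ is chosen below. The factors of the inputs are denoted by $\phi^l_i,\phi^r_j,\phi_a,\phi_s$.

Let $v\in\mathbb R^{2n}$ collect the components of $C_\Phi e$ along $(x^l,x^r)$:

$$v^l_i=\frac{e^l_i}{\nu-\phi^l_i}-\frac{e^s}{\nu-\phi_s},\qquad v^r_j=-\frac{e^r_j}{\nu+\phi^r_j}+\sum_i\frac{W_{ji}e^l_i}{\nu+\phi^l_i}.\tag{11}$$

These equations can be solved for $e^l$ and then for $e^r$, so $(e^a,e^s,v)$ are valid input coordinates. The component of $C_\Phi e$ along $x^1$ becomes

$$\frac{e^a}{\lambda_1-\phi_a}+\frac{f(\Phi)\,e^s}{\nu-\phi_s}+c_\Phi^\top v\tag{12}$$

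for some vector $c_\Phi$, where

$$f(\Phi)=\sum_{i,j}h_r(\phi^r_j)W_{ji}h_l(\phi^l_i),\qquad h_l(\phi)=\frac{\nu-\phi}{\nu+\phi},\quad h_r(\phi)=\frac{\nu+\phi}{\lambda_1-\phi}.$$

**Lemma 3.** One can construct $W$ in polynomial time, with entries equal to fixed rationals times integers of magnitude $O(n^2)$, so that:

(a) if a cut of size at least $\chi$ exists, then $f(\Phi)=0$ for some $\Phi$ with all factors at most $1-1/\operatorname{poly}(n)$;

(b) otherwise, $f(\Phi)\ge H$ for every $\Phi\in[0,1]^m$.

**Proof.** The functions $h_l$ and $h_r$ map $[0,1]$ onto intervals $[m_l,m_l+d_l]$ and $[m_r,m_r+d_r]$, where all four constants are positive rationals. With $L$ the graph Laplacian, set

$$W=H\left(\frac{2\chi-1}{m_lm_r}\ \oplus\ \frac{-2L}{d_ld_r}\right).$$

Since $L\mathbf 1=0$, the second block contributes $-2H\,y^\top Lz$ to $f$, where $y$ and $z$ range independently over $[0,1]^{n-1}$.

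By the Cauchy–Schwarz inequality for $L\succeq0$, the maximum of $y^\top Lz$ equals that of $y^\top Ly$. By convexity, the latter is attained at a vertex and equals the maximum cut size $\chi^*$. Hence

$$\min f=H(2\chi-1-2\chi^*),$$

which proves (b).

In case (a), $\min f\le-H$. The Lipschitz constant of $f$ is polynomial in $n$, so $f$ is negative somewhere in $[0,1-1/\operatorname{poly}(n)]^m$. Since $f(0)>0$, it has a zero in that cube. ∎

### 6.2 Pairs of modes over a Gilbert channel

Fix a channel as in Theorem 4, and put $\mu=\alpha-\beta$. At a delivery instant, the time $\tau$ to the next delivery is independent of the past. It satisfies $\mathbb P(\tau=1)=1-\beta$ and $\mathbb P(\tau=k)=\beta(1-\alpha)\alpha^{k-2}$ for $k\ge2$. For $|z|<1/\alpha$,

$$g(z):=\mathbb E z^\tau-1=\frac{(z-1)(1-\mu z)}{1-\alpha z}.\tag{13}$$

This function is positive on $(1,1/\alpha)$ and tends to infinity as $z\uparrow1/\alpha$. Define

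$$\Delta(\lambda,\lambda')=g(\lambda^2)g(\lambda'^2)-g(\lambda\lambda')^2.$$

**Lemma 4.** Consider (5) with a real input matrix $C$ and a real matrix $A_u=\operatorname{diag}(\lambda_i)$, where $1<\lambda_i^2<1/\alpha$.

(a) A single mode with a nonzero input is stabilized by a constant gain.

(b) Two modes with a single input acting on both are stabilized by a constant gain if $\Delta(\lambda_1,\lambda_2)<0$.

(c) If some nonzero $Y\succeq0$ satisfies $YC=0$ and $[g(\lambda_i\lambda_j)Y_{ij}]\succeq0$, then the system is not stabilizable.

**Proof.** From one delivery instant to the next, the state moves from $\xi$ to $A_u^\tau\eta$, where $\eta=\xi+Ce$. The expected sum of squared states over this interval is at most a constant times $|\eta|^2$, because $\alpha\lambda_i^2<1$. The sum before the first delivery is finite for the same reason. For (a), choose $\eta=0$.

For (b), rescale the modes so that $C=(1,1)^\top$. Then $\eta_1-\eta_2=\xi_1-\xi_2$. The quadratic form

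$$\mathbb E(\lambda_1^\tau\eta_1-\lambda_2^\tau\eta_2)^2-(\eta_1-\eta_2)^2$$

has determinant $\Delta<0$. It is negative on an open cone, and hence at some $\bar\eta$ with $\bar\eta_1-\bar\eta_2=1$. The gain producing $\eta=(\xi_1-\xi_2)\bar\eta$ makes $\mathbb E(\xi_1-\xi_2)^2$ decay geometrically along delivery instants. Thus the state is square summable.

For (c), under any causal strategy,

$$\mathbb E\big[\eta^\top A_u^\tau YA_u^\tau\eta\mid\eta\big]\ge\eta^\top Y\eta=\xi^\top Y\xi.$$

So $\mathbb E\,\xi^\top Y\xi$ is nondecreasing along delivery instants. If $\xi_0^\top Y\xi_0>0$, it is positive at the first one, since packet $0$ may be delivered. Therefore $\|\xi\|=\infty$. ∎

The next lemma is the only step that uses channel memory.

**Lemma 5.** There are rationals $\lambda_1,\dots,\lambda_4$ with $\lambda_1>0$ and $1<\lambda_i^2<1/\alpha$ such that

$$\Delta(\lambda_1,\lambda_2)<0,\quad\Delta(\lambda_3,\lambda_4)<0,\quad\Delta(\lambda_1,\lambda_4)>0,\quad\Delta(\lambda_2,\lambda_3)>0.\tag{14}$$

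**Proof.** Let $z_0=(\alpha^2+(1-\alpha)\beta)^{-1/2}$, which lies in $(1,1/\alpha)$. On this interval $g(z)-g(-z)>0$, because $\tau$ can be odd. By (13),

$$g(z)+g(-z)=\frac{2(z^2/z_0^2-1)}{1-\alpha^2z^2}.$$

Hence $\Delta(a,-a)$ has the sign of $a^2-z_0$.

Extend $\kappa(t)=(1+t)/(1-t)$ to all $t\ne1$, so that $\kappa(t)^2-1=4t/(1-t)^2$. Formula (13) gives

$$\frac{g(-z)}{g(z)}=\frac{\kappa(z)\kappa(\mu z)}{\kappa(\alpha z)},\qquad4\frac{d^2\log g}{d(\log z)^2}=\kappa(\alpha z)^2-\kappa(z)^2-\kappa(\mu z)^2+1.$$

At $z_0$ the first expression is $-1$. The second therefore equals

$$\big(\kappa(z_0)^2-1\big)\big(\kappa(\mu z_0)^2-1\big),$$

which has the sign of $\mu$. Near $z_0$, $\log g$ is thus strictly convex in $\log z$ if $\mu>0$, and strictly concave if $\mu<0$. For distinct $a,b$ near $\sqrt{z_0}$, it follows that $\Delta(a,b)=\Delta(-a,-b)$ has the sign of $\mu$.

If $\mu>0$, take distinct rationals $a,b$ slightly below $\sqrt{z_0}$ and use $(a,-a,-b,b)$. If $\mu<0$, take them slightly above $\sqrt{z_0}$ and use $(a,b,-b,-a)$. ∎

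Two inputs can therefore stabilize these modes when they are paired as $\{1,2\},\{3,4\}$, but not as $\{1,4\},\{2,3\}$. In the reduction, the value of $f(\Phi)$ selects between these pairings.

### 6.3 Proof of Theorem 4

*Construction.* Take $\lambda_1,\dots,\lambda_4$ from Lemma 5, put $\lambda_5=\nu$ and $\lambda_6=-\nu$, and define

$$\Gamma(\zeta)=\sum_{i,j=1}^6g(\lambda_i\lambda_j)\zeta_i\zeta_j.$$

By (14), $\Gamma$ is positive definite on the coordinates $\{1,4\}$ and on $\{2,3\}$. As $\nu\uparrow\alpha^{-1/2}$, its last two diagonal entries tend to infinity while all other entries stay bounded. Fix a rational $\nu\in(1,\alpha^{-1/2})$ for which $\Gamma$ is positive definite on $\{1,4,5,6\}$.

Add to (10) the states

$$x^2_{k+1}=\lambda_2x^2_k+u^a_k,\qquad x^3_{k+1}=\lambda_3x^3_k+u^a_k+u^s_k,\qquad x^4_{k+1}=\lambda_4x^4_k+u^s_k.$$

Write $a_i=1/(\lambda_i-\phi_a)$, $s_i=1/(\lambda_i-\phi_s)$, and $\hat f=f(\Phi)/(\nu-\phi_s)$. Order the states as $x^1,\dots,x^4,(x^l,x^r)$. In the input coordinates $(e^a,e^s,v)$, the input matrix of (5) is

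$$C=\begin{bmatrix}a_1&\hat f&c_\Phi^\top\\a_2&0&0\\a_3&s_3&0\\0&s_4&0\\0&0&I_{2n}\end{bmatrix}.$$

*A cut of size at least $\chi$ exists.* Choose $\Phi\in[0,1)^m$ with $\hat f=0$, using Lemma 3(a). By Lemma 4(a,b), $v$ stabilizes the last $2n$ modes, $e^a$ stabilizes modes 1 and 2, and $e^s$ stabilizes modes 3 and 4. With these gains the closed loop is block triangular, hence stable. By Proposition 1, $\Phi$ is stabilizing.

*No such cut exists.* Take any $\Phi\in[0,1]^m$. By Lemma 3(b), $\hat f\ge H/\nu$. The row vectors

$$y^\top=\Big(1,\,-\frac{a_1}{a_2},\,0,\,-\frac{\hat f}{s_4},\,-c_\Phi^\top\Big),\qquad y'^\top=\sqrt{\hat f}\,\Big(0,\,-\frac{a_3}{a_2},\,1,\,-\frac{s_3}{s_4},\,0\Big)$$

annihilate $C$. We show that $Y=yy^\top+y'y'^\top$ satisfies Lemma 4(c).

Given $\xi$, let $\zeta_i=y_i\xi_i$ for $i\le4$. Let $\zeta_5$ and $\zeta_6$ be the sums of the products $y_i\xi_i$ over the blocks $x^l$ and $x^r$. Define $\zeta'$ in the same way from $y'$. The quadratic form in Lemma 4(c), evaluated at $\xi$, is $\Gamma(\zeta)+\Gamma(\zeta')$.

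The vector $\zeta$ is supported on $\{1,4,5,6\}\cup\{2\}$, and $\zeta'$ on $\{2,3\}\cup\{4\}$. Positive definiteness and Young's inequality give constants $\gamma_0,\gamma_1>0$, depending only on $\Gamma$, such that

$$\Gamma(\zeta)\ge\gamma_0\zeta_4^2-\gamma_1\zeta_2^2,\qquad\Gamma(\zeta')\ge\gamma_0\zeta_2'^2-\gamma_1\zeta_4'^2.$$

The definitions of $y$ and $y'$ give

$$\zeta_2^2=\frac{a_1^2}{a_3^2\hat f}\,\zeta_2'^2,\qquad\zeta_4'^2=\frac{s_3^2}{\hat f}\,\zeta_4^2.$$

Since $|\lambda_i|>1$, both $a_1^2/a_3^2$ and $s_3^2$ are bounded by a constant $\gamma_2$ for all factors in $[0,1]$. Fix a rational $H\ge\max\{1,\nu\gamma_1\gamma_2/\gamma_0\}$. Then $\Gamma(\zeta)+\Gamma(\zeta')\ge0$. By Lemma 4(c) and Proposition 1, $\Phi$ is not stabilizing.

The six eigenvalues and $H$ depend only on the channel. All numerators and denominators in $(A,B)$ are therefore polynomially bounded in $n$, which proves strong NP-hardness. ∎

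### 6.4 Proof of Theorem 5

Fix a rational $\nu>1$ with $p\nu^2<1<p\nu^4$. Take (10) with $\lambda_1=\nu$ and $H=1$, and add the state

$$x^0_{k+1}=\nu x^0_k+u^s_k.$$

Let the noise act only on $x^0$, with unit variance. Set $Q=I$, and let $R$ be diagonal with weight $\Lambda\ge1$ on $u^a$ and weight one on the other inputs.

By (11) and (12), $C_\Phi$ is square and invertible. Since $p\nu^2<1$, the gain $e=-C_\Phi^{-1}\xi$ shows that every $\Phi\in[0,1)^m$ is stabilizing. We evaluate costs by Lemma 1(b), starting from the unit vector along $x^0$.

*A cut of size at least $\chi$ exists.* Take $\Phi$ from Lemma 3(a) and use the gain above. At the first delivery time $\tau$, the increment has $v=0$, and then $e^a=0$ by (12). Its norm is at most $\operatorname{poly}(n)\nu^\tau$ by (11).

Afterwards $\xi=0$, so $u_{\tau+k}=\Phi^ke_\tau$ and $x_{\tau+k+1}=-C_\Phi\Phi u_{\tau+k}$. In particular, $u^a$ vanishes identically. Since $\mathbb E\nu^{2\tau}<\infty$ and the factors are at most $1-1/\operatorname{poly}(n)$, we obtain $J(\Phi)\le\operatorname{poly}(n)$, independently of $\Lambda$.

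*No such cut exists.* Take any $\Phi\in[0,1]^m$ and any square-summable strategy. Let $y$ have components $-f(\Phi)$, $1$, and $-c_\Phi$ along $x^0$, $x^1$, and $(x^l,x^r)$. By (12), $y^\top C_\Phi e=e^a/(\nu-\phi_a)$. Put

$$z_k=y^\top\xi_k,\qquad z'_k=y^\top A\xi_k,\qquad d_k=\frac{\delta_ke^a_k}{\nu-\phi_a}.$$

Since $A^2=\nu^2I$, we have $z'_{k+1}=\nu^2(z_k+d_k)$. Also, $z_{k+1}=z'_k$ whenever packet $k$ is lost, an event independent of $z'_k$. Hence

$$\|z\|\ge\sqrt p\,\|z'\|\ge\sqrt p\,\nu^2(\|z\|-\|d\|).$$

As $\|z\|\ge|z_0|=f(\Phi)\ge1$, this gives $\|d\|\ge1-1/(\sqrt p\,\nu^2)>0$. By (4), $\|d\|\le2\|u^a\|/(\nu-1)$. Thus $J(\Phi)\ge c\Lambda$ for a constant $c>0$.

Finally, take $\Lambda=2^{n^j}$ with a fixed $j$ large enough that the instance has bit size $s=O(n^j)$. For large $n$, the gap $c\Lambda/\operatorname{poly}(n)$ exceeds the square of $2^{s^{1-\epsilon}}$. An approximation within that factor would decide the cut problem. ∎

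## 7 Numerical examples

*Benefit of distinct factors.* Let $A=\operatorname{diag}(2,-2)$, with two identical inputs $b_1=b_2=(1,1)^\top$, over a memoryless channel. By Lemma 2, a common factor in $[0,1)$ is stabilizing exactly when $p<1/16$. Any two distinct factors in $[0,1)$ make $C_\Phi$ invertible and raise the threshold to $1/4$.

*Effect of memory.* For $\alpha=1/16$ and $\beta=1/120$, (13) gives $g(4)=47/15$, $g(6)=27/5$, and $g(9)=328/35$. Thus $\Delta(2,3)=107/525>0$, while $z_0^2=256/3>81$. The eigenvalues $(2,-2,-3,3)$ therefore satisfy (14). Over this channel, one input can stabilize $\operatorname{diag}(3,-3)$ but cannot stabilize $\operatorname{diag}(2,3)$.

*Search effort.* By Corollary 1, 156 cost evaluations locate a common factor whose cost is within 5% of the best in $[0,0.999]$. The same grid serves all plants, weights, and channels covered by Theorem 2.

## 8 Conclusions

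A common compensation factor below one leaves stabilizability unchanged and has a sharply bounded effect on the optimal cost. Distinct factors can improve stabilizability. Unless P = NP, however, the design problem posed in [1] has no general polynomial-time solution. Over every Gilbert channel with memory and positive transition probabilities, even its feasibility is NP-hard to decide. The hardness results concern diagonal compensation matrices and a growing number of inputs, and they do not cover unstructured matrices $\Phi$.

## Appendix A: Proof of Theorem 1(b)

By part (a), there are gains $K_i$ that stabilize the system with $\Phi=0$. Now take $\Phi=I$ and no noise. For $k\ge1$, put

$$s_k=(x_{k-1},u_{k-1}),\qquad y_k=x_k-x_{k-1}=Ms_k,\qquad M=[A-I\ \ B].$$

Then

$$s_{k+1}=s_k+(y_k,\delta_ke_k),\qquad y_{k+1}=Ay_k+\delta_kBe_k.$$

Shift time so that these equations hold from $k=0$. Choose $k_0$ such that $P_c^{k_0}$ has positive entries, and let $\omega_i=\mathbb P(\theta_{k_0-1}=i\mid\theta_{-1})>0$. For vectors $v_i$ to be chosen, apply

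$$e_k=K_{\theta_{k-1}}y_k+\epsilon\,1_{\{k=k_0\}}v_{\theta_{k-1}}.$$

Under this law $y_k$ decays exponentially in mean square.

*Starting from an equilibrium.* Suppose $s_0\in\ker M$. Then $y_0=0$, and $s_k$ converges in mean square to $s_0+\epsilon D$, where $D$ does not depend on $\epsilon$. We claim that the $v_i$ can be chosen linearly in $s_0$ so that $\mathbb ED=-s_0$.

For $\epsilon=1$, set $\bar y_i=\sum_k\mathbb E[y_k1_{\{\theta_{k-1}=i\}}]$ and define $\bar e_i$ in the same way. These vectors satisfy

$$\bar y_j=\sum_ip_{ij}(A\bar y_i+\hat\delta_jB\bar e_i),\qquad\bar e_i=K_i\bar y_i+\omega_iv_i,\tag{15}$$

and

$$\mathbb ED=\Big(\sum_j\bar y_j,\ \sum_{i,j}p_{ij}\hat\delta_j\bar e_i\Big).$$

Given the $v_i$, the solution of (15) is unique, because the first-moment recursion is stable. Thus any solution of the first equation is realized by choosing $v_i=(\bar e_i-K_i\bar y_i)/\omega_i$.

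Write $-s_0=(\bar x,\bar u)$, so that $\bar x=A\bar x+B\bar u$. Let $Z=\sum_{i,j}p_{ij}\hat\delta_j$, take $\bar e_i=\bar u/Z$, and put $r_j=\sum_ip_{ij}\hat\delta_j/Z$. Seek

$$[\bar y_1\ \cdots\ \bar y_N]=\bar x\pi^\top+U,\qquad U\mathbf 1=0.$$

The first equation in (15) becomes

$$U-AUP_c=B\bar u(r-\pi)^\top.$$

The right side annihilates $\mathbf 1$. On the matrices with $U\mathbf 1=0$, the operator on the left has eigenvalues $1-\lambda\mu$ with $\mu\ne1$. It is invertible by hypothesis, which proves the claim.

It follows that $\mathbb E|s_0+\epsilon D|^2\le(1-2\epsilon+c\epsilon^2)|s_0|^2$ for a constant $c$. Fix $\epsilon>0$ so that this coefficient is below one for every $\theta_{-1}$.

*Starting from any state.* Compute the $v_i$ from the orthogonal projection of $s_0$ onto $\ker M$. The remaining part of $s_0$ has norm at most a constant times $|y_0|$. By linearity, there are constants $\gamma<1$ and $c'$, and a sequence $\eta_T\to0$, such that for all large $T$,

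$$(\mathbb E|s_T|^2)^{1/2}\le\gamma|s_0|+c'|y_0|,\qquad(\mathbb E|y_T|^2)^{1/2}\le\eta_T|s_0|.$$

Fix $T$ with $\gamma+c'\eta_T<1$, and restart the strategy every $T$ steps. By conditioning and Minkowski's inequality, $\sigma_j=(\mathbb E|s_{jT}|^2)^{1/2}$ satisfies

$$\sigma_{j+1}\le\gamma\sigma_j+c'\eta_T\sigma_{j-1}.$$

Hence $\sigma_j$ decays geometrically. Within each block, $|s_k|$ is at most a constant times its value at the start of the block. So $s$ is square summable, and Lemma 1(a) completes the proof. ∎

## Appendix B: Sharpness in Theorem 2

For $|\lambda|>1>|a|$, take

$$A=\operatorname{diag}(\lambda,a),\quad B=(1,1)^\top,\quad Q=\operatorname{diag}(0,1),\quad R=0,\quad\Sigma_w=\operatorname{diag}(1,0).$$

Let the channel be memoryless with $p=(1-\varepsilon)/\lambda^2$. We use Lemma 1(b) with $x_0=(1,0)^\top$ and let $\varepsilon\downarrow0$.

Consider any square-summable strategy for the factor $\phi$. Put

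$$d_k=\delta_ke_k,\qquad\xi_k=(\lambda-\phi)x^1_k+\phi u_{k-1},\qquad\eta_k=\delta_k(\xi_k+d_k).$$

Then $\xi_{k+1}=\lambda(\xi_k+d_k)$ and $\xi_0=\lambda-\phi$. Summing second moments gives

$$\varepsilon\|\xi\|^2=(\lambda-\phi)^2+\lambda^2\|\eta\|^2.\tag{16}$$

In particular, $\|\eta\|\le\sqrt\varepsilon\|\xi\|$. Since $d=\eta-\delta\xi$ and $\|\delta\xi\|^2=(1-p)\|\xi\|^2$, we obtain

$$\|d\|^2=(1-\lambda^{-2}+o(1))\|\xi\|^2$$

uniformly over strategies.

After a delivery, $\xi$ is a power of $\lambda$ times the value of $\eta$ at the latest delivery. Thus, for $h\ge1$,

$$\delta_k|d_{k+h}|\le|\lambda|^h\sum_{t=0}^h|\eta_{k+t}|.$$

The correlations $\varrho_h=\sum_k\mathbb E\,d_kd_{k+h}$ therefore satisfy

$$|\varrho_h|\le(h+1)|\lambda|^h\|d\|\|\eta\|=o(\|d\|^2)$$

for each fixed $h\ge1$, as well as $|\varrho_h|\le\|d\|^2$.

The cost is $\|Gd\|^2=\sum_{h\in\mathbb Z}c_h\varrho_{|h|}$, where $G(q)=1/((1-aq)(1-\phi q))$. The $c_h$ are the absolutely summable Fourier coefficients of $|G|^2$, and

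$$c_0=\frac{1+a\phi}{(1-a\phi)(1-a^2)(1-\phi^2)}.$$

By dominated convergence, the cost is $(c_0+o(1))\|d\|^2$, again uniformly. By (16), the least value of $\|\xi\|^2$ is $(\lambda-\phi)^2/\varepsilon$, attained by $e=-\xi$. Hence

$$\lim_{\varepsilon\downarrow0}\varepsilon J(\phi)=\frac{1-\lambda^{-2}}{1-a^2}\cdot\frac{(\lambda-\phi)^2(1+a\phi)}{(1-a\phi)(1-\phi^2)}.$$

The first fraction does not depend on $\phi$. The second tends to $\kappa(\phi)^{-2}$ as $(\lambda,a)\to(1,-1)$, and to $\kappa(\phi)^2$ as $(\lambda,a)\to(-1,1)$. So $J(\psi)/J(\phi)$ comes arbitrarily close to both $(\kappa(\phi)/\kappa(\psi))^2$ and its reciprocal.

The conclusion persists with positive definite $Q$, $R$, and $\Sigma_w$. Indeed, if $tI$ is added to each, the infimum defining $J$ decreases to its original value as $t\downarrow0$. ∎
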